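\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\W{\mathbb{W}}
\def\Fc{\mathcal{F}}
\def\Hc{\mathcal{H}}
\def\Sc{\mathcal{S}}
\def\Ec{\mathcal{E}}
\def\d{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\ut{{\underline t}}

\begin{document}

\title{Generative modeling for time series with hidden variables:\\
a Schr\"odinger bridge with a grid-free minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the path-dependent drift of the Schr\"odinger bridge generator for time series can be learnt at a polynomial rate that does not depend on the number of dates. The data are $M$ paths of a $d$-dimensional process, observed on an arbitrary grid of a fixed time interval. The process interacts in both directions with a noisy hidden system of any dimension, whose internal dynamics are only assumed measurable. The interaction is bounded and Lipschitz in the observed state, and the drift has the time regularity of a Brownian path. We construct a closed-form drift from the empirical characteristic function of the paths. Its Euler scheme runs in polynomial time and generates a law within relative entropy $M^{-2/(d+4)+o(1)}$ of the target, uniformly over grids and hidden systems.

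The exponent is optimal, even for Markov data with no hidden variable. If the hidden system is noise-free, no polynomial rate holds uniformly in its dimension. We conclude with applications to deep hedging and to stochastic volatility models.
\end{abstract}

\section{Introduction}

Synthetic time series serve to train and test decision rules when historical scenarios are scarce, a standard example being deep hedging \cite{BGTW}. The series that one observes are rarely Markov. A price or a clinical signal is a small part of a large system: it is driven by variables that are never recorded, and it acts on them in return. A generator must therefore learn how the next move depends on the whole past, and the basic question is how many sample paths this takes.

Hamdouche, Henry-Labord\`ere and Pham \cite{HHP} showed that the law of a time series is reproduced by a diffusion with a path-dependent drift, the Schr\"odinger bridge for time series (SBTS). They proposed to estimate this drift by kernel regression on all past values, or by a recurrent network. Several lines of work followed. {\it Empirical studies} \cite{ABCP} report that the kernel weights vanish on long series, and recommend truncating the past. {\it Convergence results} for the kernel method include minimax rates for the drift under H\"older assumptions \cite{MP} and a Wasserstein analysis of the full scheme on a given grid \cite{SSS}. {\it Richer dynamics} allow for jumps \cite{DPZ} or a controlled volatility \cite{ALMMP}. The curse of dimension in the number of dates remains. With $M$ samples, regression of a Lipschitz function of $N$ past values in $\R^d$ has a squared error of order $M^{-2/(2+dN)}$, while several experiments of \cite{HHP} have $N=60$ and $M=1000$.

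In this paper, we remove this curse when the memory of the series comes from noisy hidden variables. We construct an SBTS generator whose output law $\hat\mu$ satisfies
\begin{equation}\label{intro}
\E\,\Hc(\mu|\hat\mu)\;\le\;M^{-\frac{2}{d+4}+o(1)},
\end{equation}
where $\mu$ is the law of the whole series and $\Hc$ is the relative entropy (Theorem \ref{main}). The bound includes the discretization error. It depends neither on the grid nor on the number of hidden variables. These may have unbounded memory, may react to the observed process, and may evolve by any measurable rule. The generator uses no information about them and is fitted by solving one linear system. The exponent in \eqref{intro} is optimal already for Markov diffusions of the same regularity, and the result fails if the hidden variables carry no noise (Theorem \ref{lower}).

The reason is as follows. Given the hidden path, the log-likelihood of the observed path is an additive functional. It is approximated to accuracy about $2^{-j}$ by about $2^{(d+2)j}$ complex exponentials of the path, which are the same for all models. Passing to the likelihood creates products of these exponentials, but the products that matter are hardly more numerous than the factors. Averaging over the hidden path changes only the coefficients. The density of the series is thus close to a small linear space that is known in advance.

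The closest statistical result that we know is due to Delaigle and Meister \cite{DM}. They estimate the Wiener density of a random signal plus an {\it independent} Brownian motion, and obtain polynomial rates when the covariance of the signal has stretched-exponential decay. Their model has no feedback and is a Gaussian location mixture, which ours is not. Standard guarantees for hidden Markov models depend on the number of hidden states \cite{HKZ,SKLV}. We borrow several tools. The change of measure is that of nonlinear filtering \cite{Zakai}. The multilevel expansion of the exponential is of the kind used to bound Kolmogorov widths under holomorphic maps \cite{CD}, for which Li and Zhang \cite{LZ} recently showed that the algebraic exponent is preserved. Recovering the drift from a density ratio is one of the options in \cite{HHP}, where it is set aside as too costly, and the least-squares fit of a density ratio comes from \cite{KHS}.

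Our results have limits. The interaction must be bounded, and the volatility structure known. The constants grow quickly with the bounds on the coefficients, hence with the length of the time interval, and we make no claim about numerical performance. The upper and lower bounds differ by a factor $M^{o(1)}$.

\section{Problem formulation}

Let $0=t_0<t_1<\dots<t_N=1$ be any grid, and set $\Delta_i=t_{i+1}-t_i$. Brownian scaling reduces any finite horizon to this one. The observed process $X$ takes values in $\R^d$ and the hidden process $Y$ in $\R^D$, where $D$ is arbitrary. They start from $0$ and solve
\begin{equation}\label{model}
\d X_t=b_t(X_t)\,\d t+\d W_t,\qquad \d Y_t=g_t(X_t)\,\d t+\d B_t,
\end{equation}
where
\[
b_t(x)=b(t,x,Y_{\cdot\wedge t},U),\qquad g_t(x)=g(t,x,Y_{\cdot\wedge t},U).
\]
Here $b$ and $g$ are Borel functions, $W$ and $B$ are independent Brownian motions, and $U$ is an independent hidden random element of a Polish space. All norms $|\cdot|$ are Euclidean, and $\|\cdot\|_\infty$ is the supremum over $x$. For $R\ge1$, we denote by $\Sc(R)$ the class of all such systems that satisfy:
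\begin{itemize}
\item[\bf (A1)] for all values of $(t,Y,U)$, the maps $b_t(\cdot)$ and $g_t(\cdot)$ are bounded by $R$ and $R$-Lipschitz;
\item[\bf (A2)] for every integer $n\ge1$, $\;\E\exp\Big(\dfrac{n}{R^2}\displaystyle\int_0^1\|b_t-b_{\lfloor nt\rfloor/n}\|_\infty^2\,\d t\Big)\le2$.
\end{itemize}
No continuity in $Y$ or $U$ is required, and $g$ needs no regularity in time. By Jensen's inequality, (A2) holds as soon as $\E\exp\big(\|b_t-b_s\|_\infty^2/(R^2|t-s|)\big)\le2$ for all $s\ne t$.

\paragraph{Partially observed diffusions.} Consider
\[
\d X_t=b(t,X_t,Z_t)\,\d t+\d W_t,\qquad \d Z_t=f(t,X_t,Z_t)\,\d t+\d B_t,\qquad Z_0=U\in\R^D,
\]
with $f$ locally bounded and Lipschitz in $z$ with any constant. Suppose that for some $R_0$, and some matrix $A$ with $\mathrm{tr}(A^\top A)\le1$, we have $|b|\le R_0$, $|Af|\le R_0$, and
\begin{align*}
|f(t,x,z)-f(t,x',z)|&\le R_0\,(|x-x'|\wedge1),\\
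|b(t,x,z)-b(t',x',z')|&\le R_0\big(|t-t'|^{1/2}+|x-x'|+|A(z-z')|\big).
\end{align*}
Set $g_t(x)=f(t,x,Z_t)-f(t,0,Z_t)$. Then $\d Z_t=f(t,0,Z_t)\,\d t+\d Y_t$, so $Z$ is a non-anticipative function of $(Y,U)$. The increments of $AZ$ are sub-Gaussian uniformly in $D$. Hence the system belongs to $\Sc(R)$ with $R$ depending only on $R_0$. Taking $A$ proportional to a projection gives factor models, and $A=D^{-1/2}I$ gives mean-field interactions.

\paragraph{Irregular feedback and exogenous factors.} One may take $b_t=\int_0^tF(s,Y_{\cdot\wedge s},U)\,\d s$ for {\it any} bounded Borel function $F$. This describes agents who react by an arbitrary rule to a noisy record of the past of $X$. One may also take $b_t(x)=b(x,U_t)$ with $b$ bounded and Lipschitz, where $U$ is a regime-switching Markov chain with bounded rates, or a fractional Brownian motion with Hurst index at least $1/2$.

\medskip

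Let $\Q$ be a probability under which $X$ and $Y$ are independent Brownian motions, independent of $U$. By Girsanov's theorem, the unique weak solution of \eqref{model} is $\P=e^{\ell}\,\Q$, with
\begin{equation}\label{ell}
\ell=\int_0^1b_t(X_t)\cdot\d X_t+\int_0^1g_t(X_t)\cdot\d Y_t-\int_0^1V_t(X_t)\,\d t,\qquad V_t=\tfrac12\big(|b_t|^2+|g_t|^2\big).
\end{equation}
We write $\W$ for the Wiener measure, $(\Fc_t)$ for the filtration of $X$, and $\|\cdot\|$ for the norm of $L^2(\W)$. The target $\mu$ is the law of $(X_{t_1},\dots,X_{t_N})$ under $\P$. Its density with respect to the law of the same vector under $\W$ is
\[
\rho=\E_\Q[e^\ell\,|\,X_{t_1},\dots,X_{t_N}].
\]
The martingale part of $\ell$ has bracket at most $2R^2$. By Jensen's inequality,
\begin{equation}\label{moments}
\E_\W[\rho^{q}]\le\E_\Q[e^{q\ell}]\le e^{2q^2R^2},\qquad |q|\ge1.
\end{equation}
By \cite[Theorem 3.1]{HHP}, the measure $\P^*=\rho\,\W$ minimizes $\Hc(\cdot|\W)$ among the path measures that have law $\mu$ on the grid, and $X$ has the dynamics $\d X_t=a_t^*\,\d t+\d W_t$ under $\P^*$, where
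\begin{equation}\label{astar}
a_t^*=\frac{\gamma_t}{h_t},\qquad h_t=\E_\W[\rho\,|\,\Fc_t]=1+\int_0^t\gamma_s\cdot\d X_s .
\end{equation}
Our goal is to learn $a^*$ from $M\ge2$ independent samples $X^{(1)},\dots,X^{(M)}$ of $\mu$.

In the sequel, $C$ and $c$ denote positive constants that depend only on $d$, $R$, and the auxiliary exponents $\theta,p,\lambda,\eta$ in use. They never depend on $D$, the system, the grid, or $M$.

\section{Sparse expansion of the Schr\"odinger bridge}

For a step function $\xi:[0,1)\to\R^d$, which we call a frequency, let
\[
\varphi_\xi=\exp\Big(\ii\int_0^1\xi_t\cdot\d X_t\Big).
\]
Notice that $\varphi_\xi\varphi_{\xi'}=\varphi_{\xi+\xi'}$. Let $\bar\xi$ be obtained by averaging $\xi$ over each interval $[t_i,t_{i+1})$. Then $\varphi_{\bar\xi}$ is a function of the observed values, and
\begin{equation}\label{proj}
\E_\W[\varphi_\xi\,|\,X_{t_1},\dots,X_{t_N}]=e^{-\frac12\int_0^1|\xi_t-\bar\xi_t|^2\d t}\,\varphi_{\bar\xi}.
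\end{equation}
For $j\ge1$, define
\[
K_j=\bigcup_{m=0}^j\big\{k\in\pi2^{-m-1}\mathbb{Z}^d:\ |k|_\infty\le2^{j-m}\big\}.
\]
Let $A_j$ be the list of frequencies
\[
k\,\mathbf 1_{[0,r)}+e\,\mathbf 1_{[r,r+4^{-j})},\qquad k\in K_j,\quad r\in4^{-j}\{0,\dots,4^j-1\},\quad e\in\{0,\pm e_1,\dots,\pm e_d\},
\]
where $e_1,\dots,e_d$ is the canonical basis. Thus $|A_j|\le Cj2^{(d+2)j}$. Finally, $\Xi_L$ is the list of sums
\[
\xi_1+\dots+\xi_n,\qquad n\ge0,\quad \xi_1\in A_{j_1},\dots,\xi_n\in A_{j_n},\quad j_1+\dots+j_n\le L,
\]
with one entry for each unordered collection of pairs $(j_1,\xi_1),\dots,(j_n,\xi_n)$, repetitions being allowed. This list depends only on $d$ and on the integer $L\ge0$.

\begin{thm}\label{expansion}
Let $\theta\in(0,1)$ and $p>d+2$. Then $|\Xi_L|\le C2^{pL}$. For every system in $\Sc(R)$ and every grid, there are complex numbers $(c_\xi)_{\xi\in\Xi_L}$ such that
\[
\Big\|\rho-\sum_{\xi\in\Xi_L}c_\xi\varphi_{\bar\xi}\Big\|\le C2^{-\theta L},\qquad \sum_{\xi\in\Xi_L}|c_\xi|\le C2^{(d+3)L}.
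\]
\end{thm}

\begin{proof}
{\it Step 1: counting.} Give each collection the weight $2^{p(L-j_1-\dots-j_n)}$, which is at least one on $\Xi_L$. Summing over all finite collections yields
\[
|\Xi_L|\le2^{pL}\prod_{j\ge1}(1-2^{-pj})^{-|A_j|}.
\]
The product is finite because $\sum_j|A_j|2^{-pj}<\infty$.

\smallskip\noindent
{\it Step 2: approximation in space.} We construct real linear operators of the form
\begin{equation}\label{Pj}
P_jf(x)=\sum_{k\in K_j}e^{\ii k\cdot x}\int f\,\d\nu_{j,k},
\end{equation}
where the $\nu_{j,k}$ are complex measures of total variation at most $Cj$, with the following property. If $f$ maps $\R^d$ into a Euclidean space of any dimension, is bounded by $1$ and is $1$-Lipschitz, then
\begin{equation}\label{Pjerr}
|f(x)-P_jf(x)|\le C\min\big(1,\;j2^{-j}(1+|x|)\big).
\end{equation}

Let $\tau_m:\R^d\to[-2^m,2^m]^d$ be the coordinatewise triangular wave of period $2^{m+2}$ that is the identity on this cube. Put $f_0=f\circ\tau_0$, and $f_m=f\circ\tau_m-f\circ\tau_{m-1}$ for $m\ge1$. Each $f_m$ has period $2^{m+2}$, is bounded by $2$ and is $2$-Lipschitz. For $m\ge1$, it vanishes on $[-2^{m-1},2^{m-1}]^d$. Fix a real Schwartz function $\kappa$ of integral one whose Fourier transform is supported in $[-1,1]^d$, let $\kappa_l=2^{ld}\kappa(2^l\cdot)$, and set
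\[
P_jf=\sum_{m=0}^j\kappa_{j-m}*f_m .
\]
Expanding each term in a Fourier series gives \eqref{Pj}. Moreover,
\[
f-P_jf=(f-f\circ\tau_j)+\sum_{m=0}^j(f_m-\kappa_{j-m}*f_m).
\]
The first term is at most $2\cdot\mathbf 1_{|x|>2^j}$. The term of index $m$ is at most $C2^{m-j}$ by the Lipschitz property, which proves the first bound in \eqref{Pjerr}. If $m=0$ or $|x|_\infty>2^{m-2}$, then $2^{m-j}\le4\cdot2^{-j}(1+|x|)$. Otherwise $f_m$ vanishes within distance $2^{m-2}$ of $x$, so that the term of index $m$ is at most $2\int_{|y|\ge2^{j-2}}|\kappa(y)|\,\d y\le C2^{-j}$. Summing over $m$ proves the second bound.

\smallskip\noindent
{\it Step 3: approximation of the log-likelihood.} We work under $\Q$. Let $\ell_0=0$. For $j\ge1$, write $r=4^{-j}\lfloor4^jt\rfloor$ and define
\begin{align*}
\ell_j&=\int_0^1\tilde b_t\cdot\d X_t+\int_0^1P_jg_t(X_r)\cdot\d Y_t-\int_0^1P_jV_t(X_r)\,\d t,\\
\tilde b_t&=e^{(t-r)/2}\cos(X_t-X_r)\odot P_jb_r(X_r),
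\end{align*}
where $\cos$, $\sin$ and the product $\odot$ act coordinatewise. By It\^o's formula,
\[
\int_r^{r+4^{-j}}\tilde b_t\cdot\d X_t=e^{4^{-j}/2}\,P_jb_r(X_r)\cdot\sin(X_{r+4^{-j}}-X_r).
\]
Together with \eqref{Pj}, this shows that
\begin{equation}\label{sep}
\ell_j=\sum_{\xi\in A_j}\alpha_{j,\xi}\,\varphi_\xi,\qquad\text{where each $\alpha_{j,\xi}$ is a function of $(Y,U)$ only.}
\end{equation}
Each $\alpha_{j,\xi}$ is the sum of a variable bounded by $Cj$ and of a stochastic integral against $Y$ whose integrand is bounded by $Cj$. Hence, for every $\lambda>0$,
\begin{equation}\label{alpha}
\E_\Q\exp(\lambda|\alpha_{j,\xi}|/j)\le C .
\end{equation}

We claim that for all $\lambda>0$ and $\theta\in(0,1)$,
\begin{equation}\label{expmom}
\sup_{j\ge0}\;\E_\Q\exp\big(\lambda2^{\theta j}|\ell-\ell_j|\big)\le C .
\end{equation}
For $j=0$ this follows from \eqref{moments}. For $j\ge1$, write $\ell-\ell_j=\int u_t\cdot\d X_t+\int v_t\cdot\d Y_t-\int w_t\,\d t$, where $u,v,w$ are the differences of the corresponding integrands. The function $V_t$ is bounded and Lipschitz by (A1). Therefore \eqref{Pjerr} gives
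\begin{equation}\label{uvw}
|u_t|+|v_t|+|w_t|\le C\min\Big(1,\;\|b_t-b_r\|_\infty+|X_t-X_r|+j2^{-j}(1+|X_r|)\Big).
\end{equation}
The energy $\Ec_j=\int_0^1(|u_t|^2+|v_t|^2+|w_t|^2)\,\d t$ thus satisfies $\Ec_j\le C\min(1,j^24^{-j}\chi_j)$, where
\[
\chi_j=1+\int_0^1\Big(|X_r|^2+4^j|X_t-X_r|^2+4^j\|b_t-b_r\|_\infty^2\Big)\d t .
\]
We have $\E_\Q e^{c\chi_j}\le C$ for some $c>0$. Indeed, by H\"older's inequality it suffices to treat each term separately. The terms in $X$ are handled by Jensen's inequality in $t$ and Gaussian integrability. For the term in $b$, use (A2), \eqref{moments}, and the inequality $\E_\Q[F]^2\le\E_\P[F^2]\,\E_\Q[e^{-\ell}]$.

Fix $\lambda>0$. For $j$ above a constant, $\lambda4^{\theta j}\Ec_j\le c\chi_j$. For the remaining $j$, $\lambda4^{\theta j}\Ec_j\le C$. Hence $\sup_j\E_\Q\exp(\lambda4^{\theta j}\Ec_j)\le C$ for every $\lambda$. Now $|\int w_t\,\d t|\le\Ec_j^{1/2}$, and every continuous martingale $\mathcal M$ starting from $0$ satisfies $\E e^{\pm\mathcal M_1}\le(\E e^{2\langle\mathcal M\rangle_1})^{1/2}$. The Cauchy--Schwarz inequality then yields \eqref{expmom}.

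\smallskip\noindent
{\it Step 4: exponentiation.} Let $\ell_j'=\ell_j-\ell_{j-1}$ and $\Sigma=\sum_{j\ge1}2^{\theta j}|\ell_j'|$. Apply \eqref{expmom} with an exponent $\theta'\in(\theta,1)$, and Jensen's inequality with weights proportional to $2^{-(\theta'-\theta)j}$. This gives $\E_\Q e^{2\Sigma}\le C$. In particular $\ell=\sum_j\ell_j'$ almost surely, with absolute convergence, and
\[
e^\ell=\sum_{s\ge0}F_s,\qquad F_s=\sum_{n\ge0}\frac1{n!}\sum_{j_1+\dots+j_n=s}\ell'_{j_1}\cdots\ell'_{j_n},\qquad \sum_{s\ge0}2^{\theta s}|F_s|\le e^\Sigma.
\]
Consequently,
\begin{equation}\label{tail}
\Big|e^\ell-\sum_{s\le L}F_s\Big|\le2^{-\theta L}e^\Sigma .
\end{equation}
By \eqref{sep}, the frequencies of $\ell_j'$ belong to $A_j$ or $A_{j-1}$. Expanding the products, we obtain
\[
\sum_{s\le L}F_s=\sum_{\xi\in\Xi_L}\beta_\xi\,\varphi_\xi,
\]
where each $\beta_\xi$ is a function of $(Y,U)$. With $z=2^{-(d+3)}$, the same expansion gives
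\[
\sum_{\xi\in\Xi_L}|\beta_\xi|\le z^{-L}\exp\Big(2\sum_{j\ge1}z^j\sum_{\xi\in A_j}|\alpha_{j,\xi}|\Big).
\]
Since $\sum_jj|A_j|z^j\le C$, Jensen's inequality and \eqref{alpha} show that $\sum_\xi\E_\Q|\beta_\xi|\le C2^{(d+3)L}$.

\smallskip\noindent
{\it Step 5: averaging out the hidden variables.} Under $\Q$, the pair $(Y,U)$ is independent of $X$. By \eqref{proj},
\[
\E_\Q\Big[\sum_{s\le L}F_s\,\Big|\,X_{t_1},\dots,X_{t_N}\Big]=\sum_{\xi\in\Xi_L}c_\xi\varphi_{\bar\xi},\qquad c_\xi=\E_\Q[\beta_\xi]\,e^{-\frac12\int_0^1|\xi_t-\bar\xi_t|^2\d t}.
\]
Conditional expectation is a contraction in $L^2$, so the theorem follows from \eqref{tail}.
\end{proof}

\begin{rem}
The noise $B$ is what allows the feedback to be moved into the likelihood \eqref{ell}. Under $\Q$, the hidden system no longer depends on $X$, and all its complexity sits in the coefficients of \eqref{sep}. This is why neither its dimension nor its regularity appears in the result.
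\end{rem}

\section{Generative learning}

From now on, we set
\[
L=\Big\lfloor\frac{\log_2M}{d+4}\Big\rfloor,\qquad \Xi=\Xi_L,\qquad \delta=\exp\big(-(\ln M)^{2/3}\big).
\]
These choices do not involve $R$. We have $|\Xi|\le CM$, and $\delta^{-1}\le CM^\eta$ for every $\eta>0$.

We shall use the following truncation. Let $\Gamma,\Theta\ge0$, and suppose that each moment of $\Gamma$ under $\W$ is bounded by a constant, and that $\|\Theta\|$ is at most $C$ times a fixed power of $M$. Splitting on $\{\Gamma>M^\eta\}$ and applying the Cauchy--Schwarz and Markov inequalities, we get
\begin{equation}\label{trunc}
\E_\W[\Gamma\Theta]\le M^\eta\,\E_\W[\Theta]+C/M .
\end{equation}

\subsection{Drift estimation}

\paragraph{Fit of the density ratio.} The Gram matrix of the functions $\varphi_{\bar\xi}$ is explicit, and the data enter only through their empirical characteristic function:
\[
G_{\xi\xi'}=\exp\Big(-\frac12\int_0^1|\bar\xi_t-\bar\xi'_t|^2\d t\Big),\qquad \hat m_\xi=\frac1M\sum_{m=1}^M\varphi_{-\bar\xi}(X^{(m)}),\qquad \xi,\xi'\in\Xi .
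\]
We define
\begin{equation}\label{ridge}
\hat c=(G+M^{-3}I)^{-1}\hat m,\qquad \hat\rho=\mathrm{Re}\sum_{\xi\in\Xi}\hat c_\xi\varphi_{\bar\xi}.
\end{equation}

\begin{prop}\label{L2}
For every $\eta>0$, we have $\E\|\hat\rho-\rho\|^2\le CM^{-\frac2{d+4}+\eta}$.
\end{prop}

\begin{proof}
Write $\Phi c=\sum_\xi c_\xi\varphi_{\bar\xi}$ and $G_M=G+M^{-3}I$. Then $G=\Phi^*\Phi$ and $\E\hat m=\Phi^*\rho$. Since $\rho$ is real, it suffices to bound $\E\|\Phi\hat c-\rho\|^2$.

The vector $\E\hat c$ minimizes $\|\rho-\Phi c\|^2+M^{-3}|c|^2$. Testing with the coefficients of Theorem \ref{expansion}, which satisfy $|c|\le CM$, we find
\[
\|\rho-\Phi\E\hat c\|^2\le C4^{-\theta L}+C/M .
\]
For the variance, let $v=(\varphi_{-\bar\xi})_{\xi\in\Xi}$ and $\Theta=v^*G_M^{-1}GG_M^{-1}v$. We have $\Theta\le M^3|\Xi|$. Since $\E_\W[vv^*]=G$, we also have $\E_\W[\Theta]=\mathrm{tr}(G^2G_M^{-2})\le|\Xi|$. The independence of the samples, \eqref{moments} and \eqref{trunc} give
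\[
\E\|\Phi(\hat c-\E\hat c)\|^2\le\frac{\E_\W[\rho\,\Theta]}M\le\frac{CM^{\eta/2}\,2^{pL}}M .
\]
It remains to take $\theta$ close to $1$ and $p$ close to $d+2$.
\end{proof}

\paragraph{Closed form of the drift.} For $t\in[t_i,t_{i+1})$, $\boldsymbol x_i=(x_1,\dots,x_i)$ and $x_0=0$, let
\[
\hat h(t,x;\boldsymbol x_i)=\mathrm{Re}\sum_{\xi\in\Xi}\hat c_\xi\exp\Big(\ii\sum_{l<i}\bar\xi_{t_l}\cdot(x_{l+1}-x_l)+\ii\,\bar\xi_{t_i}\cdot(x-x_i)-\frac12\int_t^1|\bar\xi_s|^2\d s\Big).
\]
Evaluated along the path, this is $\hat h_t=\E_\W[\hat\rho\,|\,\Fc_t]$, and $\d\hat h_t=\hat\gamma_t\cdot\d X_t$ with $\hat\gamma=\nabla_x\hat h$. Our estimator of the drift \eqref{astar} is
\begin{equation}\label{ahat}
\hat a(t,x;\boldsymbol x_i)=\frac{\nabla_x\hat h(t,x;\boldsymbol x_i)}{\hat h(t,x;\boldsymbol x_i)\vee\delta}.
\end{equation}
Apart from the floor $\delta$, it is a ratio of two averages over the training paths, like the kernel estimator of \cite{HHP}. Here the weights are signed and are not local in the path.

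\subsection{The algorithm and its rate of convergence}

We simulate the diffusion with $M$ Euler steps between consecutive dates.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
{\bf Input}: the grid and the samples $X^{(1)},\dots,X^{(M)}$.\;
Compute $\hat c$ by \eqref{ridge}, and set $x_0=0$.\;
\For{$i=0,\dots,N-1$}{
$y\leftarrow x_i$\;
\For{$k=0,\dots,M-1$}{
Draw a new $\varepsilon\sim\mathcal N(0,I_d)$.\;
$y\leftarrow y+\frac{\Delta_i}M\,\hat a\big(t_i+\frac{k\Delta_i}M,y;\boldsymbol x_i\big)+\sqrt{\frac{\Delta_i}M}\,\varepsilon$\;}
$x_{i+1}\leftarrow y$\;}
{\bf Return}: $(x_1,\dots,x_N)$.
\caption{Fourier SBTS generator}\label{algo}
\end{algorithm}
\medskip

For fixed $d$, the fit takes $O(M^3+NM^2)$ operations, and the matrix to be inverted has condition number $O(M^4)$. Each synthetic path then takes $O(NM^2)$ operations. Let $\hat\mu$ be the law of the output given the samples, and let $\ut$ be the last Euler date that does not exceed $t$. The following is our main result.

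\begin{thm}\label{main}
For every $\eta>0$, there is a constant $C=C(d,R,\eta)$ such that, for every system in $\Sc(R)$, every grid, and every $M\ge2$,
\[
\E\,\Hc(\mu|\hat\mu)\;\le\;\frac12\,\E\,\E_{\P^*}\int_0^1|a_t^*-\hat a_\ut|^2\,\d t\;\le\;C\,M^{-\frac2{d+4}+\eta}.
\]
\end{thm}

\begin{proof}
Fix the samples. The Euler scheme gives the grid values of the solution of $\d X_t=\hat a_\ut\,\d t+\d W_t$, whose drift is bounded. Let $\hat\P$ be the law of this solution. By Girsanov's theorem, $\Hc(\P^*|\hat\P)=\frac12\E_{\P^*}\int_0^1|a_t^*-\hat a_\ut|^2\d t$. Restriction to the grid decreases relative entropy, which proves the first inequality. Moreover $\Hc(\P^*|\hat\P)\le I_1+I_2$, where
\[
I_1=\E_{\P^*}\int_0^1|a_\ut^*-\hat a_\ut|^2\d t,\qquad I_2=\E_{\P^*}\int_0^1|a_t^*-a_\ut^*|^2\d t .
\]

\smallskip\noindent
{\it Step 1: a priori bounds.} On each interval $[t_i,t_{i+1})$, the processes $\gamma$ and $\hat\gamma$ are spatial gradients of heat extensions, evaluated along the path. They are therefore $\W$-martingales there, with moments of all orders.

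By \eqref{moments} and the Doob and Burkholder--Davis--Gundy inequalities, each moment of $\sup_th_t$, $\sup_th_t^{-1}$ and $\int_0^1|\gamma_t|^2\d t$ under $\W$ is bounded by a constant. The same holds for $\int_0^1|\gamma_\ut|^2\d t$. Indeed, $|\gamma_\ut|^2\le\E_\W[|\gamma_t|^2|\Fc_\ut]$, and the dual form of Doob's inequality states that $\|\sum_k\E[Z_k|\mathcal G_k]\|_{L^q}\le q\|\sum_kZ_k\|_{L^q}$ for $Z_k\ge0$, $q\ge1$ and any filtration $(\mathcal G_k)$.

Doob's inequality also gives $\W(\inf_th_t<\delta)\le\delta^qe^{2q^2R^2}$ for $q\ge1$. Taking $q=\ln(1/\delta)/(4R^2)$ for large $M$, the right-hand side equals $\exp(-(\ln M)^{4/3}/(8R^2))$, and so
\begin{equation}\label{floor}
\W\big(\inf_th_t<\delta\big)\le C/M .
\end{equation}

\smallskip\noindent
{\it Step 2: the statistical error.} From the identity
\[
a^*-\hat a=\frac{\gamma-\hat\gamma}{\hat h\vee\delta}+\frac\gamma h\;\frac{\hat h\vee\delta-h}{\hat h\vee\delta},
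\]
and since $\P^*$ has density $h_t$ on $\Fc_t$, we get $I_1\le2\delta^{-2}\E_\W[\Gamma\Theta]$, with
\[
\Gamma=\sup_th_t+\sup_th_t^{-1}\int_0^1|\gamma_\ut|^2\d t,\qquad
\Theta=\int_0^1|\gamma_\ut-\hat\gamma_\ut|^2\d t+\sup_t|\hat h_t\vee\delta-h_t|^2 .
\]
For any samples, $\sum_\xi|\hat c_\xi|\le M^3|\Xi|$, and $|\bar\xi_t|\le C2^L$ for $\xi\in\Xi$. Thus $\hat h$ and $\hat\gamma$ are bounded by $CM^5$, and \eqref{trunc} applies. The martingale property of $\gamma-\hat\gamma$ and the It\^o isometry give
\[
\E_\W\int_0^1|\gamma_\ut-\hat\gamma_\ut|^2\d t\le\E_\W\int_0^1|\gamma_t-\hat\gamma_t|^2\d t\le\|\rho-\hat\rho\|^2 .
\]
Also $|\hat h\vee\delta-h|\le|\hat h-h|+\mathbf 1_{h<\delta}$. By Doob's inequality and \eqref{floor}, it follows that $\E_\W[\Theta]\le9\|\rho-\hat\rho\|^2+C/M$. Hence
\begin{equation}\label{I1}
I_1\le CM^{3\eta}\big(\|\rho-\hat\rho\|^2+M^{-1}\big).
\end{equation}

\smallskip\noindent
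{\it Step 3: the discretization error.} By Step 1, $a^*=\gamma/h$ is a square-integrable $\P^*$-martingale on each $[t_i,t_{i+1})$, as is familiar for the F\"ollmer drift \cite{Lehec}. So $J(t)=\E_{\P^*}|a_t^*|^2$ is nondecreasing there, and $I_2=\int_0^1(J(t)-J(\ut))\,\d t$. Within $[t_i,t_{i+1})$, the integral of $J(t)$ over an Euler step is at most the integral of $J(\ut)$ over the next one. Only the last step $[s_i,t_{i+1})$ is left, where $s_i=t_{i+1}-\Delta_i/M$. With \eqref{trunc}, this gives
\begin{equation}\label{I2}
I_2\le\sum_i\E_\W\int_{s_i}^{t_{i+1}}\frac{|\gamma_t|^2}{h_t}\,\d t\le M^\eta\sum_i\|h_{t_{i+1}}-h_{s_i}\|^2+\frac CM .
\end{equation}
We claim that
\begin{equation}\label{last}
\|h_{t_{i+1}}-h_{s_i}\|^2\le C\Delta_iM^{-1/2}.
\end{equation}

Let $\Lambda_t=\E_\Q[e^\ell|\Fc_t]$. It is the conditional expectation, given $X$, of a stochastic exponential with bounded integrand, so that $\|\Lambda_t-\Lambda_s\|^2\le C|t-s|$. Let $\Pi$ be the conditional expectation given $X_{t_1},\dots,X_{t_{i+1}}$ under $\W$, and set $\epsilon=M^{-1/2}$ and $u=t_{i+1}-\epsilon\Delta_i$. By independence of increments,
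\[
h_{t_{i+1}}=\Pi\Lambda_{t_{i+1}}=\Pi\Lambda_{t_i}+\Pi F+\Pi(\Lambda_{t_{i+1}}-\Lambda_u),\qquad F=\Lambda_u-\Lambda_{t_i}.
\]
The first term is $\Fc_{t_i}$-measurable, and the third has squared norm at most $C\epsilon\Delta_i$.

For the second, we use a Hermite expansion, as in \cite{GH}. Write $\Pi F=\sum_nH_n$, where $H_n$ is the component of degree $n$ in the increment $X_{t_{i+1}}-X_{t_i}$, with coefficients that depend on the earlier observations. The variables $\E_\W[H_n|\Fc_u]$ are orthogonal and have squared norms $(1-\epsilon)^n\|H_n\|^2$. Since $F$ is $\Fc_u$-measurable, their scalar products with $F$ are $\|H_n\|^2$. Bessel's inequality yields
\[
\epsilon\sum_nn\|H_n\|^2\le\sum_n(1-\epsilon)^{-n}\|H_n\|^2\le\|F\|^2\le C\Delta_i .
\]
Therefore
\[
\big\|\Pi F-\E_\W[\Pi F|\Fc_{s_i}]\big\|^2=\sum_n\Big(1-\big(1-\tfrac1M\big)^n\Big)\|H_n\|^2\le\frac{C\Delta_i}{M\epsilon},
\]
which proves \eqref{last}. As $\sum_i\Delta_i=1$, we obtain $I_2\le CM^{\eta-1/2}$ from \eqref{I2}.

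Finally, take the expectation over the samples in \eqref{I1} and apply Proposition \ref{L2}. Since $2/(d+4)<1/2$ and $\eta$ is arbitrary, the proof is complete.
\end{proof}

\begin{rem}
The independence of the samples is used only for the variance in Proposition \ref{L2}. The theorem thus holds for samples of law $\mu$ whose maximal correlation at lag $k$ is summable in $k$, with $C$ multiplied by one plus twice this sum. This covers consecutive windows cut from a single stationary trajectory with that mixing property.
\end{rem}

\begin{rem}
Suppose that $b_t$ and $g_t$ are periodic and bounded in $C^s$ in the variable $x$, with $s\ge1$. One can then take for $P_j$ the de la Vall\'ee Poussin operator of degree of order $2^{j/s}$, whose error is $C2^{-j}$. This replaces $d$ by $d/s$ in all the exponents above, and the rate becomes $M^{-2s/(4s+d)+o(1)}$.
\end{rem}

\section{Optimality of the rate}

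We now show that the exponent of Theorem \ref{main} cannot be improved, and that the noise in the hidden system cannot be removed. An estimator is any measurable map $\tilde\mu$ from the samples to the laws on $(\R^d)^N$.

\begin{thm}\label{lower}
In each of the following cases, the stated bound holds for all large $M$, all grids whose mesh is below a threshold depending on $M$, and all estimators.
\begin{itemize}
\item[(i)] Over the systems of $\Sc(R)$ in which $b$ depends only on $(t,x)$,
\[
\sup\E\,\Hc(\mu|\tilde\mu)\ge c\,M^{-\frac2{d+4}}.
\]
\item[(ii)] Fix $D\ge1$ and replace $B$ by $0$ in \eqref{model}. Over the systems that satisfy {\rm(A1)} and {\rm(A2)}, and in which $b_t$ is a $1$-Lipschitz function of $(t,Y_t)$,
\[
\sup\E\,\Hc(\mu|\tilde\mu)\ge c_D\,M^{-\frac2{D+2}},\qquad\text{for some }c_D>0 .
\]
\end{itemize}
\end{thm}

\begin{proof}
We use Fano's method \cite[Chapter 2]{Tsy}. Suppose that $\psi_1,\dots,\psi_K$ are real non-anticipative functionals of $(t,X)$ with disjoint supports, and that for some $\alpha>0$ and $c_0\in(0,1]$,
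\begin{equation}\label{bumps}
|\psi_k|\le\alpha\le\frac{c_0}4,\qquad \E_\W\int_0^1\psi_k^2\,\d t\ge\frac{c_0\alpha^2}K,\qquad K\ge\max(32,16M\alpha^2).
\end{equation}
For $\omega\in\{\pm1\}^K$, let $\P_\omega$ be the path law with drift $b^\omega=\sum_k\omega_k\psi_ke_1$, and let $\mu_\omega$ be its restriction to the grid. By the Gilbert--Varshamov bound, we may keep at least $e^{K/8}$ sign vectors with mutual Hamming distances at least $K/4$.

For two of them, $Z=\int_0^1|b^\omega-b^{\omega'}|^2\d t$ satisfies $Z\le4\alpha^2$ and $\E_\W[Z]\ge c_0\alpha^2$. By Girsanov's theorem, the Hellinger affinity of $\P_\omega$ and $\P_{\omega'}$ is $\E_{\P'}[e^{-Z/8}]$, where $\P'$ has drift $(b^\omega+b^{\omega'})/2$. Pinsker's inequality gives $\mathrm{TV}(\P',\W)\le\alpha/2$, so $\E_{\P'}[Z]\ge c_0\alpha^2/2$. The squared Hellinger distance $2(1-\E_{\P'}[e^{-Z/8}])$ is thus at least $c_0\alpha^2/16$.

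As the mesh tends to zero, conditional expectation given the grid values converges strongly to the identity in $L^1(\W)$. On all fine grids, the finitely many $\mu_\omega$ therefore have squared Hellinger distances at least $c_0\alpha^2/32$. Since $\Hc(\P_\omega|\W)\le\alpha^2/2$, Fano's inequality shows that any guess of $\omega$ from $M$ samples fails with average probability at least
\[
1-\frac{M\alpha^2/2+\ln2}{K/8}\ge\frac12 .
\]
Apply this to the $\mu_\omega$ nearest to $\tilde\mu$. As relative entropy dominates the squared Hellinger distance, we get $\max_\omega\E\,\Hc(\mu_\omega|\tilde\mu)\ge c_0\alpha^2/256$. It remains to realize \eqref{bumps}.

(i) Let $\epsilon=M^{-1/(d+4)}$. Place $K\asymp\epsilon^{-(d+2)}$ disjoint boxes in $[1/2,1]\times[0,1]^d$, with side $\epsilon^2$ in time and $\epsilon$ in space. Let $\psi_k$ be a rescaled smooth bump of height $\alpha=a\epsilon$ on the $k$-th box, evaluated at $(t,X_t)$. The Gaussian density is bounded below on this region, so \eqref{bumps} holds with $c_0=c_0(d)$ when $a$ is a small constant and $M$ is large. Moreover,
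\[
|b^\omega(t,x)-b^\omega(s,x')|\le Ca\big(|t-s|^{1/2}+|x-x'|\big),
\]
which gives (A1) and (A2) for small $a$.

(ii) Split $[0,1/2)$ into $D$ equal intervals $I_1,\dots,I_D$. Let the $l$-th coordinate of $g_t(x)$ be $\mathbf 1_{I_l}(t)$ times the first coordinate $x^1$ clipped to $[-1,1]$. Then $Y$ is constant after time $1/2$. On the event $\{\sup_t|X_t^1|\le1\}$, $Y_{1/2}$ equals $Y'=(\int_{I_l}X_t^1\,\d t)_{l\le D}$, which is a nondegenerate Gaussian vector under $\W$. The process $X^1$ is the sum of a linear function of $Y'$ and of an independent centered continuous Gaussian process, which stays in $[-1/2,1/2]$ with positive probability. Hence, on a small cube around $0$, the law of $Y_{1/2}$ dominates a positive multiple of Lebesgue measure.

Let $\epsilon=M^{-1/(D+2)}$, and place $K\asymp\epsilon^{-D}$ disjoint cubes of side $\epsilon$ in this cube. Let $\psi_k$ be $(2t-1)_+$ times a bump of height $\alpha=a\epsilon$ on the $k$-th cube, evaluated at $Y_t$. For $a$ and $c_0$ small enough, depending on $D$, and for $M$ large, \eqref{bumps} holds and the drifts $b^\omega$ have the required regularity.
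\end{proof}

\begin{rem}
Part (ii) concerns data produced by a deterministic recurrent network that reads the series. Over such Lipschitz networks of unbounded width, no generator attains a polynomial rate. By Theorem \ref{main}, adding noise to their hidden units restores the exponent of the Markov case.
\end{rem}

\section{Applications}

\subsection{Deep hedging on synthetic data}

A strategy $\pi$ chooses at each date $t_i$ an action $\pi_i(x_1,\dots,x_i)$. Given a measurable loss $\mathcal L$ of the actions and of the path, with values in $[0,1]$, let $\mathcal R_\nu(\mathcal L,\pi)$ be its expectation when the series has law $\nu$. An example is the capped squared replication error of a path-dependent option, with or without transaction costs.

\begin{cor}
For every $\eta>0$, every system in $\Sc(R)$ and every grid,
\[
\E\sup_{\mathcal L,\pi}\big|\mathcal R_\mu(\mathcal L,\pi)-\mathcal R_{\hat\mu}(\mathcal L,\pi)\big|\le CM^{-\frac1{d+4}+\eta}.
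\]
A strategy that is $\varepsilon$-optimal for $\hat\mu$ is optimal for $\mu$ up to $\varepsilon$ plus twice this supremum.
\end{cor}

\begin{proof}
The supremum is at most $\mathrm{TV}(\mu,\hat\mu)$. Apply Pinsker's inequality and Theorem \ref{main}. For the last statement, use the bound once for the chosen strategy and once for its competitor.
\end{proof}

The supremum runs over all measurable strategies. The size of the hedging network, and the number of problems solved on the same generator, do not enter the bound.

\subsection{Stochastic volatility}

Let $f$ and $\sigma$ be known bounded Lipschitz coefficients, and let the $\R^d$-valued state $S$ solve
\[
\d S_t=f(t,S_t)\,\d t+\sigma(t,S_t)\,\d X_t,\qquad S_0=0 .
\]
In \eqref{model} and \eqref{ell}, evaluate $b_t$, $g_t$ and $V_t$ at $S_t$ instead of $X_t$. The state may contain prices and volatility factors with correlated noises, and $b$ is then an unknown risk premium driven by the hidden system. We observe only a known Borel function $O$ of the path of $S$, for instance the prices on a grid without the volatility.

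\begin{cor}
Under {\rm(A1)} and {\rm(A2)}, there is an estimator $\hat\nu$ of the law $\nu$ of $O$, based on $M$ independent samples, such that $\E\,\mathrm{TV}(\nu,\hat\nu)^2\le CM^{-\frac2{d+4}+\eta}$ for every $\eta>0$. The constant depends only on $d$, $R$, $\eta$ and the bounds on $f$ and $\sigma$.
\end{cor}

\begin{proof}
Under $\Q$, the process $S$ is a known adapted functional of $X$ with sub-Gaussian increments. In the definition of $\ell_j$, evaluate $P_jb_r$, $P_jg_t$ and $P_jV_t$ at $S_r$, and keep $X$ in the cosine. Then \eqref{uvw} holds with $|S_r|$ in place of $|X_r|$ and with the extra term $|S_t-S_r|$, so \eqref{expmom} is unchanged. Step 4 of the proof of Theorem \ref{expansion} now approximates $e^\ell$ by a combination of $|\Xi|$ known functions of $X$ of modulus one, with coefficients that depend on $(Y,U)$ and satisfy the same bounds. In Step 5, condition on $O$.

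The proof of Proposition \ref{L2} uses only this approximation, the moments \eqref{moments}, and the fact that the basis functions are bounded by one. It thus applies to their conditional expectations given $O$, with the corresponding Gram matrix. Let $\hat\nu$ have density proportional to $\hat\rho_+$ with respect to the law of $O$ under $\W$, and be equal to that law if $\hat\rho_+=0$. Then $\mathrm{TV}(\nu,\hat\nu)\le\|\hat\rho-\rho\|$, where $\rho$ now denotes the density of $\nu$.
\end{proof}

\begin{rem}
In this corollary the Gram matrix is no longer explicit, and we do not claim polynomial time. Some restriction on the volatility is necessary. If $X=UW$ with $U$ in a finite subset of $[1,2]$, then $U$ can be read from the quadratic variation on a fine grid. Learning $\mu$ then amounts to estimating an arbitrary law on an arbitrarily large finite set, so that no rate can hold uniformly over grids.
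\end{rem}

\end{document}
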